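\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand\E{\mathbb{E}}
\newcommand\N{\mathcal{N}}
\newcommand\ba{\bar{\alpha}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Gaussian Rate-Distortion-Perception Optimality for Score-Scaled Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate-distortion-perception (RDP) function gives the least rate at which a source can be reproduced with prescribed fidelity and realism. Wang, Bi, and Zhang showed that, for a scalar Gaussian source, it is attained by reverse channel coding followed by a diffusion decoder with a scaled score. Their proof uses several matrix inductions, a small-step approximation, and a previously known formula for the RDP function. In this work, we prove their theorem in two elementary steps. First, each decoding step multiplies the standardized state by an explicit number. Second, shrinking any competing reconstruction by a fixed factor reduces optimality to Shannon's rate-distortion bound. The formula for the RDP function is a consequence of this argument. Since the computation is exact, it also shows that any finite number of steps suffices to traverse the optimal distortion-perception curve.
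\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{lossy} code is classically judged by its rate and its distortion. Blau and Michaeli \cite{BM} added a third criterion, perception, which asks that the law of the reconstruction be close to that of the source. With mean squared error (MSE) and the Wasserstein-2 distance $W_2$, the information rate-distortion-perception (RDP) function of a source $X$ is
\begin{align}
R(D,P)=&\inf_{p_{Y|X}} I(X;Y)\notag\\
&\text{s.t. }\ \E|X-Y|^2\le D,\qquad W_2^2(p_X,p_Y)\le P. \label{eq:rdp}
\end{align}

The Gaussian case is well understood. Zhang \emph{et al.}\ \cite{ZQCK} evaluated \eqref{eq:rdp} for a scalar Gaussian source and showed that rescaling one Gaussian observation gives every optimal distortion-perception (DP) pair at its rate. Freirich \emph{et al.}\ \cite{FMM} determined the DP tradeoff for an arbitrary fixed observation. Building on this, Qu \emph{et al.}\ \cite{QCYX} rederived the Gaussian RDP function and extended it to limited common randomness. See \cite{CK} for a survey.

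On the algorithmic side, the DiffC scheme \cite{DiffC} sends a noisy copy of the source by reverse channel coding (RCC) and denoises it with the probability flow ODE (PF-ODE) of a diffusion model. Wang, Bi, and Zhang \cite{WBZ} inserted a parameter $\rho$ that scales the score in this ODE. Their main theorem \cite[Thm.~4]{WBZ} states that the resulting scheme attains \eqref{eq:rdp} for scalar Gaussian sources. Its proof, which is the only one we know of, is a long computation carried out in the limit of infinitely many diffusion steps.

In this work, we give a short proof. The scheme and its optimality statements are due to \cite{WBZ}. What we add is the following:
\begin{itemize}
\item We compute the decoder exactly by a one-step identity (Lemma~\ref{lem:gain}). This also gives a short proof of its DP optimality for Gaussian vectors \cite[Thm.~3]{WBZ}, now valid for any number of steps (Theorem~\ref{thm:dp}).
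\item We prove RDP optimality by a shrinking argument (Lemma~\ref{lem:shrink}) that needs no formula for $R(D,P)$. We then deduce all of \cite[Thm.~4]{WBZ}, including that formula (Theorem~\ref{thm:main}).
\item We determine what happens before the limit. With $T$ steps, the scheme is exactly optimal if and only if $\rho$ is at most a certain threshold, and the excess rate above the threshold is $O(1/T)$.
\end{itemize}
Apart from textbook facts, the proof uses only the general bound on the cost of RCC from \cite{LEG}, which \cite{WBZ} uses in the same way.

\textbf{Notations:} We write $|\cdot|$ for the Euclidean norm, $\|Y\|=(\E|Y|^2)^{1/2}$, and $a_+=\max\{a,0\}$. Entropy and differential entropy are $H$ and $h$, and $\log$ has base two. The function $J(r)=-\frac12\log(1-r^2)$ is the mutual information between two jointly Gaussian scalars with correlation $r$.

\section{Background}

We first recall the decoder and the encoder, and then describe the existing analysis and the two standard inequalities that we need.

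\subsection{Diffusion Models and Score Scaling}

Fix $\beta_1,\dots,\beta_T\in(0,1)$, and put $\alpha_k=1-\beta_k$ and $\ba_k=\alpha_1\cdots\alpha_k$, with $\ba_0=1$. Let $p_k$ be the density of $\sqrt{\ba_k}X+\sqrt{1-\ba_k}N$, where $N$ is standard Gaussian and independent of $X$. At compression level $t\in\{1,\dots,T\}$, the decoder of \cite{WBZ} receives $Z_t=\sqrt{\ba_t}X+\sqrt{1-\ba_t}N$, chooses $\rho\in[0,1]$, computes
\begin{equation}
Z_{k-1}=\frac{1}{\sqrt{\alpha_k}}\Big(Z_k+\big(1-\tfrac{\rho}{2}\big)\beta_k\nabla\log p_k(Z_k)\Big),\qquad k=t,\dots,1, \label{eq:iter}
\end{equation}
and outputs $Z_0$. For $\rho=1$, this is a discretization of the PF-ODE of \cite{Song}.

In \cite{WBZ}, the $\beta_k$ come from sampling a fixed noise schedule on a grid of $T$ equal intervals. Accordingly, in statements about $T\to\infty$ we assume that $\max_k\beta_k=O(1/T)$. All other statements hold for arbitrary $\beta_k$.

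\subsection{Reverse Channel Coding}

The encoder is the Poisson functional representation (PFR) of Li and El Gamal \cite[Sec.~II]{LEG}. Given any pair $(X,Z)$ with $I=I(X;Z)<\infty$, it uses shared randomness $W$, independent of $X$, to select an integer $M$. From $(M,W)$ the receiver computes $Z$, which has exactly the prescribed joint law with $X$, and
\[
H(M)\le I+\log(I+1)+4 .
\]
In the other direction, $H(M)\ge I(X;M|W)=I(X;M,W)\ge I$.

The one-shot rate $R_t^1$ is $H(M)$ for the pair $(X,Z_t)$.\footnote{One may instead let $R_t^1$ be the expected length of an optimal prefix code for $M$. This is at least $H(M)$ and at most $I+\log(I+2)+3$ \cite[Sec.~III]{Li}, so \eqref{eq:rates} holds under either convention.} The asymptotic rate $R_t^\infty$ is the limit of $H(M)/n$ when the PFR is applied to $n$ independent copies of the pair. With $I_t=I(X;Z_t)$, the two bounds for $I=I_t$ and for $I=nI_t$ give
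\begin{equation}
I_t\le R_t^1\le I_t+\log(I_t+1)+4,\qquad R_t^\infty=I_t. \label{eq:rates}
\end{equation}
It therefore remains to show that the RDP function, evaluated at the distortion and perception of $Z_0$, equals $I_t$.

\subsection{The Existing Gaussian Analysis}

The proof in \cite{WBZ} adds vanishing noise to \eqref{eq:iter} and writes the output as $\mathbf A Z_t+\mathbf B\boldsymbol\mu_0$, where $\boldsymbol\mu_0$ is the source mean. One induction finds $\mathbf A$ and $\mathbf B$. A second rewrites $\mathbf B$ after terms of order $\beta_k^2$ are dropped, and a third shows that the mean is preserved. The resulting distortion and perception are then substituted into the formula of \cite{ZQCK}. For the vector DP tradeoff, \cite{WBZ} reduces to jointly Gaussian reconstructions and solves the KKT conditions.

We use instead two standard inequalities. The first is Shannon's bound \cite[Ch.~10]{CT}: for $X\sim\N(0,1)$, any square-integrable $Y$, and any real $\theta$,
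\begin{equation}
I(X;Y)\ge h(X)-h(X-\theta Y)\ge-\tfrac12\log\|X-\theta Y\|^2. \label{eq:shannon}
\end{equation}
The second holds for square-integrable vectors $X,Y$ in $\mathbb R^d$:
\begin{equation}
W_2^2(p_X,p_Y)\ge\sum_{i=1}^d\big(\|X_i\|-\|Y_i\|\big)^2. \label{eq:w2}
\end{equation}
It is the triangle inequality for $\|\cdot\|$, applied to each coordinate of an arbitrary coupling. If $Y$ has the law of $(s_iX_i)_i$ with all $s_i\ge0$, the coupling $Y_i=s_iX_i$ shows that \eqref{eq:w2} is an equality.

\section{Score-Scaled Probability Flow ODE}

In this section, we compute the decoder and show that it is optimal for a fixed observation $Z_t$. The rate enters in Section~\ref{sec:rdp}.

\subsection{The Gain of the Decoder}

For Gaussian data, the PF-ODE and its discretizations are known to act linearly along each principal axis \cite{DiffC,WV,PG}. With a scaled score, the computation becomes a single line once the state is standardized at every noise level.

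\begin{lemma}\label{lem:gain}
Let $X\sim\N(\mu_0,\sigma_0^2)$ with $\sigma_0>0$, and define
\[
\sigma_k^2=\ba_k\sigma_0^2+1-\ba_k,\qquad
r_k=\frac{\sqrt{\alpha_k}\,\sigma_{k-1}}{\sigma_k},\qquad
r=\prod_{k=1}^t r_k=\frac{\sqrt{\ba_t}\,\sigma_0}{\sigma_t}.
\]
Then $U=(Z_t-\sqrt{\ba_t}\mu_0)/\sigma_t$ is standard Gaussian and has correlation $r$ with $X$, and the output of \eqref{eq:iter} is
\begin{equation}
Z_0=\mu_0+\sigma_0\,g(\rho)\,U,\qquad
g(\rho)=\prod_{k=1}^t\Big[\big(1-\tfrac\rho2\big)r_k+\tfrac\rho2\,r_k^{-1}\Big]. \label{eq:gain}
\end{equation}
Moreover, there is a $\rho_t^*\in(0,1)$ such that the gain $g$ maps $[0,\rho_t^*]$ onto $[r,1]$ and maps $(\rho_t^*,1]$ into $(1,1/r]$.
\end{lemma}

\begin{proof}
Step $k$ multiplies the standardized state by the $k$th factor of $g(\rho)$. See Appendix~\ref{app:gain}.
\end{proof}

Thus $t$ fixes the correlation, and $\rho$ changes only the scale. Gain $r$ gives the minimum MSE (MMSE) estimate $\E[X|Z_t]$, and gain $1$ reproduces the law of $X$.

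\subsection{Optimal Distortion-Perception Tradeoff}

Let $D_t(P)$ be the least value of $\|X-Y\|^2$ over all decoders $p_{Y|Z_t}$ with $W_2^2(p_X,p_Y)\le P$. The next result contains \cite[Prop.~2 and Thm.~3]{WBZ}. It is not needed for the main theorem.

\begin{theorem}\label{thm:dp}
Let $X\sim\N(\boldsymbol\mu_0,\boldsymbol\Sigma_0)$, where $\boldsymbol\Sigma_0$ has eigenvalues $\lambda_1,\dots,\lambda_d>0$. Put
\[
c_i=\sqrt{\frac{\ba_t\lambda_i}{\ba_t\lambda_i+1-\ba_t}},\qquad
D^*=\sum_{i=1}^d\lambda_i(1-c_i^2),\qquad
G=\Big(\sum_{i=1}^d\lambda_i(1-c_i)^2\Big)^{1/2}.
\]
Then $D_t(P)=D^*+(G-\sqrt P)_+^2$ for every $P\ge0$. For every $T$ and $t$, this value is attained exactly by \eqref{eq:iter}, with a suitable $\rho_i\in[0,1]$ along the $i$th eigenvector.
\end{theorem}

\begin{proof}
The converse and the choice of estimator are those of Freirich \emph{et al.}\ \cite{FMM}, and Lemma~\ref{lem:gain} shows that the decoder realizes this estimator. Both parts are proved in Appendix~\ref{app:dp}.
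\end{proof}

\begin{remark}
Zilberstein \emph{et al.}\ \cite{ZMS} make a similar comparison between a scalar gain and the optimal DP estimator for a different family of decoders, based on flow maps.
\end{remark}

\section{Traversing the RDP Function: Optimality}\label{sec:rdp}

We now compare the scheme with all reconstructions, whether or not they are computed from $Z_t$. Let $X$ and $U$ be jointly Gaussian, each with law $\N(0,1)$, and with correlation $r\in[0,1)$. For $s\ge0$, expanding the square and using the equality case of \eqref{eq:w2} give
\begin{equation}
\|X-sU\|^2=1+s^2-2rs,\qquad W_2(p_X,p_{sU})=|1-s|,\qquad I(X;sU)\le J(r). \label{eq:linear}
\end{equation}

The idea is as follows. For $0<r\le s\le1$, multiplication by $r/s$ turns $sU$ into the MMSE estimate $rU$, which meets Shannon's bound. A competitor that is at least as good as $sU$ is no farther from $X$, by the distortion constraint, and no closer to $0$, by the perception constraint. After the same multiplication it is therefore at least as accurate as $rU$, so it needs at least the same rate. The lemma below also covers $s>1$.

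\begin{lemma}\label{lem:shrink}
Let $X\sim\N(0,1)$, $0<r<1$, and $r\le s\le1/r$. Then
\[
0\le J(r)-R\big(1+s^2-2rs,\,(1-s)^2\big)\le\tfrac12\log\big(1+4r(s-1)_+\big).
\]
In particular, the difference is zero for $r\le s\le1$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:shrink}.
\end{proof}

\begin{remark}
The optimality of $sU$ for $r\le s\le1$ is due to \cite{ZQCK}. Applying an entropy bound to a rescaled variable is also a familiar device, used in this subject in \cite{QCYX,XLCYZ}. The point here is that the single factor $r/s$ works for every competitor. No reduction to Gaussian reconstructions and no optimization over their moments is needed.
\end{remark}

Lemmas~\ref{lem:gain} and~\ref{lem:shrink} together give the main theorem.

\begin{theorem}\label{thm:main}
Let $X\sim\N(\mu_0,\sigma_0^2)$ with $\sigma_0>0$. For $D>0$ and $P\ge0$,
\begin{equation}
R(D,P)=\begin{cases}
\dfrac12\log\dfrac{\sigma_0^2(\sigma_0-\sqrt P)^2}{\sigma_0^2(\sigma_0-\sqrt P)^2-\big(\sigma_0^2+(\sigma_0-\sqrt P)^2-D\big)^2/4}
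&\text{if }\sqrt P<\sigma_0-\sqrt{|\sigma_0^2-D|},\\[3ex]
\max\Big\{\dfrac12\log\dfrac{\sigma_0^2}{D},\,0\Big\}&\text{otherwise.}
\end{cases}\label{eq:closed}
\end{equation}
Let $D_t^\rho=\|X-Z_0\|^2$ and $P_t^\rho=W_2^2(p_X,p_{Z_0})$, where $Z_0$ is the output of \eqref{eq:iter}, and write $R=R(D_t^\rho,P_t^\rho)$. Then
\begin{equation}
R\le R_t^1\le R+\log(R+1)+4,\qquad R_t^\infty=R \label{eq:main}
\end{equation}
for all $t\in\{1,\dots,T\}$ and $\rho\in[0,1]$ in the limit $T\to\infty$. More precisely:
\begin{itemize}
\item[(a)] For every $T$, $t$, and $\rho\in[0,\rho_t^*]$, the relations \eqref{eq:main} hold exactly.
\item[(b)] For every $T$, $t$, and $\rho\in[0,1]$, they hold with $R$ replaced by $R+\eta$, where
\[
0\le\eta\le\frac12\log\Big(1+2\sum_{k=1}^t\frac{\beta_k^2}{\sigma_k^4}\Big).
\]
As $T\to\infty$, this bound is $O(1/T)$, uniformly in $t$ and $\rho$.
\item[(c)] If $T\to\infty$ and $\ba_t\to\ba\in(0,1)$, then $g(\rho)\to r^{1-\rho}$, with $r$ evaluated at $\ba$. The limiting decoder satisfies \eqref{eq:main} exactly at noise level $\ba$, for every $\rho\in[0,1]$.
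\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:shrink} with $s=g(\rho)$ and substitute in \eqref{eq:rates}. Appendix~\ref{app:main} gives the details and derives \eqref{eq:closed}.
\end{proof}

\begin{remark}
The proof in \cite{WBZ} evaluates $D_t^\rho$ and $P_t^\rho$ with the approximate gain $\prod_k\big(\rho+(1-\rho)r_k^2\big)^{1/2}$ in place of $g(\rho)$. This number lies in $[r,1]$, so Lemma~\ref{lem:shrink} gives \eqref{eq:main} exactly for those expressions too.
\end{remark}

\section{Discussions}

\textbf{On the Limit $T\to\infty$:} The statement of \cite[Thm.~4]{WBZ} does not mention this limit, although its proof and \cite[Lemma~1]{WBZ} use it. The limit cannot be removed for $\rho>\rho_t^*$, and in particular for $\rho=1$. In that range $s=g(\rho)>1$. In the normalization of \eqref{eq:linear}, the reconstruction $U$ has zero perception loss, and its distortion is smaller than that of $sU$ by $(s-1)(s+1-2r)>0$. A standard Gaussian with correlation slightly below $r$ is then still feasible, so $R(D_t^\rho,P_t^\rho)<J(r)=R_t^\infty$. For example, $\sigma_0=1$, $t=1$, $\beta_1=3/4$, and $\rho=1$ give $r=1/2$ and $s=5/4$, so that
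\[
R(D_t^\rho,P_t^\rho)=R\big(\tfrac{21}{16},\tfrac1{16}\big)=\tfrac12\log\tfrac{36}{35}<\tfrac12\log\tfrac43=R_t^\infty .
\]
The range in Theorem~\ref{thm:main}(a) is thus sharp. It already contains the whole optimal curve, from the MMSE point at $\rho=0$ to perfect realism at $\rho=\rho_t^*$.

\textbf{On the Assumptions:} As in the theorems of \cite{WBZ}, the source is Gaussian, the score is exact, and the PFR is applied directly to $(X,Z_t)$. We make no claim about learned scores or about the progressive encoder used in their experiments.

\section{Conclusions}

For a Gaussian source, the score-scaled decoder multiplies the standardized observation by a gain that increases continuously from $r$ to a value above $1$. Every gain in $[r,1]$ is optimal, by Shannon's bound applied to a shrunken competitor. These two facts prove the RDP theorem of Wang, Bi, and Zhang, and they show that finitely many steps suffice to reach every optimal DP pair at the chosen rate.

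\appendices

\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

The claims about $U$ follow from the definition of $Z_t$. Since $\sigma_k^2=\alpha_k\sigma_{k-1}^2+\beta_k$, we have
\begin{equation}
1-r_k^2=\beta_k/\sigma_k^2, \label{eq:rk}
\end{equation}
so $0<r_k<1$. Put $V_k=(Z_k-\sqrt{\ba_k}\mu_0)/\sigma_k$. As $p_k$ is the density of $\N(\sqrt{\ba_k}\mu_0,\sigma_k^2)$, the score in \eqref{eq:iter} equals $-V_k/\sigma_k$. Subtracting $\sqrt{\ba_{k-1}}\mu_0$ from \eqref{eq:iter} and dividing by $\sigma_{k-1}$ gives
\[
V_{k-1}=\frac1{r_k}\Big[1-\big(1-\tfrac\rho2\big)(1-r_k^2)\Big]V_k
=\Big[\big(1-\tfrac\rho2\big)r_k+\tfrac\rho2\,r_k^{-1}\Big]V_k .
\]
Since $V_t=U$, this proves \eqref{eq:gain}. Each factor is continuous and strictly increasing in $\rho$, and lies in $[r_k,1/r_k]$. It equals $r_k$ at $\rho=0$ and $(r_k+r_k^{-1})/2>1$ at $\rho=1$. Hence $g(0)=r<1<g(1)\le1/r$, and the intermediate value theorem gives $\rho_t^*$. \hfill$\square$

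\section{Proof of Theorem~\ref{thm:dp}}\label{app:dp}

Work in an orthonormal eigenbasis of $\boldsymbol\Sigma_0$, and subtract $\boldsymbol\mu_0$ from the source and from all reconstructions. This changes neither the MSE nor $W_2$. The pairs $(X_i,Z_{t,i})$ are independent and each $p_k$ is a product density, so \eqref{eq:iter} acts on each coordinate separately. By Lemma~\ref{lem:gain}, the decoder can output $Z_0=(s_i\sqrt{\lambda_i}\,U_i)_i$ for any choice of $s_i\in[c_i,1]$. Here the $U_i$ are independent standard Gaussians, and $U_i$ has correlation $c_i$ with $X_i$. Expanding the square and using the equality case of \eqref{eq:w2}, we get
\begin{equation}
\|X-Z_0\|^2=D^*+\sum_i\lambda_i(s_i-c_i)^2,\qquad
W_2^2(p_X,p_{Z_0})=\sum_i\lambda_i(1-s_i)^2. \label{eq:vector}
\end{equation}

\subsection{Converse}
The choice $s_i=c_i$ gives $X^*=\E[X|Z_t]$, so $\|X-X^*\|^2=D^*$ and $W_2(p_X,p_{X^*})=G$. For any feasible decoder $p_{Y|Z_t}$, orthogonality and the triangle inequality for $W_2$ give
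\[
\|X-Y\|^2=D^*+\|X^*-Y\|^2\ge D^*+W_2^2(p_{X^*},p_Y)\ge D^*+(G-\sqrt P)_+^2 .
\]

\subsection{Achievability}
Take $\kappa=\min\{1,\sqrt P/G\}$ and $s_i=1-\kappa(1-c_i)\in[c_i,1]$. By \eqref{eq:vector}, the perception loss is $\kappa^2G^2\le P$, and the distortion is $D^*+(1-\kappa)^2G^2=D^*+(G-\sqrt P)_+^2$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:shrink}}\label{app:shrink}

By \eqref{eq:linear}, the reconstruction $sU$ is feasible, which gives the left inequality. For the right one, let $Y$ be any feasible reconstruction, and put $\theta=r/s\in[r^2,1]$. Expanding the squares gives Stewart's identity
\[
\|X-\theta Y\|^2=(1-\theta)\|X\|^2+\theta\|X-Y\|^2-\theta(1-\theta)\|Y\|^2 .
\]
With $sU$ in place of $Y$, its left side is $\|X-rU\|^2=1-r^2$. Subtracting the two identities and using $\|X-Y\|\le\|X-sU\|$, we obtain
\[
\|X-\theta Y\|^2\le1-r^2+\theta(1-\theta)\big(s^2-\|Y\|^2\big).
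\]
By \eqref{eq:w2}, the perception constraint forces $\|Y\|\ge1-|1-s|=s-2(s-1)_+$. Therefore
\[
s^2-\|Y\|^2\le2s\big(s-\|Y\|\big)\le4s(s-1)_+ .
\]
Since $\theta s=r$ and $1-\theta\le1-r^2$, it follows that
\[
\|X-\theta Y\|^2\le(1-r^2)\big(1+4r(s-1)_+\big).
\]
Now \eqref{eq:shannon} gives $I(X;Y)\ge J(r)-\frac12\log(1+4r(s-1)_+)$, as required. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Apply the map $x\mapsto(x-\mu_0)/\sigma_0$ to the source and to all reconstructions. This divides $D$ and $P$ by $\sigma_0^2$ and preserves mutual information. The source becomes $\N(0,1)$ and the decoder output becomes $g(\rho)U$, where $g$, $r$, $r_k$, and $\sigma_k$ keep their values from Lemma~\ref{lem:gain}.

\subsection{Optimality of the Scheme}
Put $\eta=I_t-R$. By \eqref{eq:rates}, the relations \eqref{eq:main} hold with $R+\eta$ in place of $R$. Since $I_t=J(r)$, equation \eqref{eq:linear} and Lemma~\ref{lem:shrink} with $s=g(\rho)$ give
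\[
0\le\eta\le\tfrac12\log\big(1+4r(g(\rho)-1)_+\big).
\]
If $\rho\le\rho_t^*$, then $g(\rho)\le1$ and $\eta=0$. This proves (a).

For (b), use $|\prod a_k-\prod b_k|\le\sum|a_k-b_k|$, valid for $a_k,b_k\in[0,1]$, and then $1-r_k\le1-r_k^2$ and \eqref{eq:rk}:
\[
r\big(g(\rho)-1\big)_+\le rg(1)-r=\prod_{k=1}^t\frac{1+r_k^2}{2}-\prod_{k=1}^tr_k
\le\frac12\sum_{k=1}^t(1-r_k)^2\le\frac12\sum_{k=1}^t\frac{\beta_k^2}{\sigma_k^4}.
\]
The last sum is $O(1/T)$, because $\sigma_k^2\ge\min\{1,\sigma_0^2\}$ and $\max_k\beta_k=O(1/T)$.

For (c), write $r_k=e^{-x_k}$. By \eqref{eq:rk}, $x_k=O(1/T)$ uniformly in $k$. The $k$th factor of $g(\rho)$ is $1-(1-\rho)x_k+O(x_k^2)$, so $g(\rho)=r^{1-\rho}e^{O(1/T)}$. The limiting gain $r^{1-\rho}$ lies in $[r,1]$, and the proof of (a) applies to it.

\subsection{The Formula for $R(D,P)$}
Put $c=\sqrt{|1-D|}$. Suppose first that $\sqrt P<1-c$, and now let
\[
s=1-\sqrt P,\qquad r=\frac{1+s^2-D}{2s},
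\]
so that $(D,P)=(1+s^2-2rs,(1-s)^2)$. We have $0<s\le1$, and $|1-D|<s^2$ says that $0<r<s$. Lemma~\ref{lem:shrink} gives $R(D,P)=J(r)$, which is the first line of \eqref{eq:closed}.

Suppose next that $\sqrt P\ge1-c$. The second line of \eqref{eq:closed} is a lower bound, by \eqref{eq:shannon} with $\theta=1$ and by $I(X;Y)\ge0$. To attain it, use \eqref{eq:linear} with $r=s=c$ if $D<1$, and with $r=0$ and $s=\min\{c,1\}$ if $D\ge1$. In both cases the distortion is at most $D$ and the $W_2$ distance is $(1-c)_+\le\sqrt P$. The mutual information is at most $J(c)=\frac12\log\frac1D$ in the first case and is zero in the second. \hfill$\square$

\end{document}
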